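# The Implicit Bias of Unstructured State Space Models Recovers the Teacher and Can Be Protected From Clean-Label Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

An overparameterized state space model (SSM) can fit short training sequences while behaving arbitrarily on long ones. Existing proofs that the implicit bias of gradient flow nevertheless selects a low dimensional teacher require special teachers and special initializations. It is also known that correctly labeled examples can spoil this selection. We prove a general positive result for SSMs whose state transition matrix is unconstrained. For almost every stable teacher, a fixed number of white training sequences of a fixed length suffices, however large the student is. Plain gradient flow from small random initialization converges to zero training loss, and its error over all sequence lengths tends to zero with the initialization scale. We do not assume convergence, boundedness, stability or balancedness of the trajectory. The guarantee survives a constant fraction of bounded, adversarially chosen examples with clean labels. After the examples are reweighted by a linear program, it survives any number of such examples, of any magnitude.

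## 1 Introduction

State space models (SSMs) are linear recurrences at the core of several modern sequence architectures (Gu et al., 2022). They are also the simplest models in which one can ask why training on short sequences yields correct predictions on long ones. When the state dimension exceeds the training sequence length, no amount of data forces this outcome. An explanation must therefore come from the *implicit bias* of the optimizer.

Cohen-Karlik et al. (2023) proposed that gradient descent from near-zero initialization is biased towards low dimensional state spaces, and thus recovers a low dimensional teacher. They proved recovery with infinite data and symmetric transition matrices. Their proof assumes that the input matrix is the transpose of the output matrix, in the teacher and at initialization, and that optimization converges to zero loss. Slutzky et al. (2025) studied finite data and diagonal students. They constructed a teacher and an open set of initializations for which one correctly labeled example ruins generalization, an instance of *clean-label poisoning*. They left two problems open: to identify the source of generalization in SSMs, and to find methods that overcome poisoning.

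We address both problems for students whose transition matrix is *unstructured*, meaning that all its entries are trained. Our main theorem covers almost every stable teacher of every dimension, including teachers with complex eigenvalues and with modes of opposite signs. It states that if the second moment matrix of the training inputs is within a fixed distance of the identity, then gradient flow from almost every small initialization converges to zero loss, and recovers the teacher as the initialization vanishes. The permitted distance depends on the teacher alone. In particular, the number and length of the training sequences depend neither on the dimension of the student nor on the desired accuracy. To our knowledge, this is the first such result for generic teachers.

The analysis has three parts. The first is a dynamical characterization, valid for arbitrary data: a trajectory that leaves a critical point adds at most one state dimension, provided that one scalar is non-zero there. The second turns this local fact into a global theorem. Its main difficulty is that the loss is not coercive, so trajectories might approach instability or escape to infinity. We exclude this with a new barrier argument. The third part deduces resilience to poisoning, first for unmodified training and then, with reweighting, against an attacker with an unlimited budget.

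## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean, Frobenius and $\ell^2$ norms. A matrix is *stable* if its eigenvalues lie in the open unit disk. "Almost every" refers to Lebesgue measure. For an infinite matrix $M$ with indices starting at zero, set
$$\|M\|_\omega:=\sum_{j,k\ge0}\omega_j\omega_k|M_{jk}|,\qquad \omega_k:=(k+1)^{-2}.$$
Finite matrices are padded with zeros.

### 2.2 State Space Models

An SSM of dimension $d$ is a triplet $\theta=(A,B,C)$ in $\Theta_d:=\mathbb R^{d\times d}\times\mathbb R^{d\times1}\times\mathbb R^{1\times d}$. Given an input $\mathbf x\in\mathbb R^\kappa$, it runs $\mathbf s_j=A\mathbf s_{j-1}+Bx_j$ from $\mathbf s_0=0$ and outputs
$$\phi_\theta(\mathbf x)=C\mathbf s_\kappa=\sum_{k=0}^{\kappa-1}h_k(\theta)\,x_{\kappa-k},\qquad h_k(\theta):=CA^kB .$$
The sequence $h(\theta)$ is the *impulse response*. We call $\theta$ stable if $A$ is stable, and write $\Theta_d^{\mathrm s}$ for the open set of stable SSMs.

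We say that $\theta$ is *supported* on a subspace $V\subseteq\mathbb R^d$ if $Av$, $A^\top v$, $B^\top v$ and $Cv$ vanish for all $v\perp V$. Up to a rotation, such an SSM is one of dimension $\dim V$ padded with zeros.

### 2.3 Teacher-Student Setting

A teacher $\theta^*\in\Theta^{\mathrm s}_{d^*}$ with impulse response $h^*$ labels sequences $\mathbf x^{(1)},\dots,\mathbf x^{(n)}\in\mathbb R^\kappa$ by $y^{(i)}=\phi_{\theta^*}(\mathbf x^{(i)})$. The examples carry weights $w_i\ge0$, and ordinary training uses $w_i=1/n$. Define the *second moment matrix* by
$$\Sigma_{jk}:=\sum_i w_i\,x^{(i)}_{\kappa-j}x^{(i)}_{\kappa-k},\qquad 0\le j,k<\kappa .$$
With $e:=h(\theta)-h^*$, the training loss of a student $\theta\in\Theta_d$ is
$$\ell_\Sigma(\theta):=\tfrac12\sum_iw_i\big(y^{(i)}-\phi_\theta(\mathbf x^{(i)})\big)^2=\tfrac12\langle e,\Sigma e\rangle .\tag{1}$$
All entries of $A$, $B$ and $C$ follow gradient flow, $\dot\theta=-\nabla\ell_\Sigma(\theta)$.

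**Definition 1.** The *generalization error* is $\mathrm{Gen}(\theta):=\sum_{k\ge0}|h_k(\theta)-h^*_k|$. The *deviation from whiteness* of the training set is $\Delta(\Sigma):=\|\Sigma-I\|_\omega$, where $I$ is the infinite identity matrix.

The quantity $\mathrm{Gen}(\theta)$ is the supremum of the prediction error over inputs of all lengths with entries in $[-1,1]$. It dominates the error measure of Slutzky et al. (2025) at every length. If $d>\kappa$, every training set admits students with zero loss and arbitrarily large generalization error (Cohen-Karlik et al., 2023).

## 3 Theoretical Analysis

### 3.1 Dynamical Characterization

Our first result needs neither a teacher nor the square loss. It applies, for example, to an SSM followed by a fixed analytic non-linear network.

**Proposition 1.** *Let $\ell(\theta)=F(h_0(\theta),\dots,h_{\kappa-1}(\theta))$ with $F$ real analytic. Let $\theta(t)$ be a gradient flow trajectory that converges, as $t\to-\infty$, to a critical point $\bar\theta$ at which $\partial F/\partial h_0\ne0$. If $\bar\theta$ is supported on $V$, then the entire trajectory is supported on a fixed subspace $V'\supseteq V$ with $\dim V'\le\dim V+1$.*

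*Proof sketch (proof in Appendix B).* For each $v$, the vector $(B^\top v,A^\top v,Cv,Av)$ obeys the same linear differential equation. Near $\bar\theta$, this equation has one expanding direction, up to an error proportional to $\|\nabla\ell\|$. The error is integrable, so the solutions that vanish at $-\infty$ form a space of dimension at most one. ∎

#### 3.1.1 Interpretation

As the initialization shrinks, gradient flow approaches a chain of trajectories connecting critical points, starting at the origin. Proposition 1 says that each link of this chain recruits at most one state dimension. This is greedy low rank learning, and it holds even at degenerate critical points.

For diagonal students, Slutzky et al. (2025) tie greedy learning to the last elements of the training sequences being small. No such smallness is needed here. In both models, the unstable directions at the origin are those with $A=0$ and $B=\pm C^\top$, the sign being set by the data. In a diagonal student, a typical such direction activates all $d$ coordinates, whose eigenvalues can then separate. In an unstructured student, it is a rotation of a single active coordinate.

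### 3.2 Generalization

**Theorem 1.** *Let $d^*\in\mathbb N$. For almost every stable teacher of dimension $d^*$ there are constants $N\le 9^{d^*}$, $\eta>0$ and $c_*>0$ such that the following hold for every $\kappa\in\mathbb N$ and every $d\ge N$.*

*(a) For every $\tau>0$ there is $\alpha>0$, depending only on the teacher, $\kappa$, $d$ and $\tau$, with the following property. For every training set with $\Delta(\Sigma)\le\eta$ and almost every initialization of norm at most $\alpha$, gradient flow reaches training loss at most $\tau$ in finite time. The student is stable up to the first such time, and at that time $\mathrm{Gen}\le c_*\sqrt\tau$.*

*(b) For every training set with $\Delta(\Sigma)\le\eta$ and every $\epsilon>0$ there is $\alpha'>0$ with the following property. From almost every initialization of norm at most $\alpha'$, gradient flow converges to a stable student with zero training loss and $\mathrm{Gen}\le\epsilon$.*

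With independent $\mathcal N(0,\sigma^2)$ entries at initialization, both conclusions therefore hold with probability tending to one as $\sigma\to0$. The teachers covered also include almost every stable diagonal teacher. The deviation $\Delta(\Sigma)$ does not appear in the error bounds: below the threshold $\eta$, recovery is exact in the limit of vanishing initialization.

*Proof sketch (proof in Appendix C).* We compare $\ell_\Sigma$ with the population loss $\ell_I=\frac12\|e\|^2$ on stable students. For a generic teacher, the suboptimal critical points of $\ell_I$ realize finitely many impulse responses. Their number $N$ does not depend on $d$, and each satisfies the non-vanishing condition of Proposition 1. A chain from the origin should thus use at most $N$ state dimensions. Among students of that dimension with a fixed stability margin, a nearly white training set determines the teacher.

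To make this rigorous we must keep the chain in a compact set of stable students. Bounded loss does not suffice, because a mode with a small coefficient can approach the unit circle at negligible cost. We construct a barrier function that combines the distance of such modes from the circle with their coupling to the output, and show that it cannot tend to zero along the population flow. A gradient inequality that is uniform in $\Sigma$ transfers this confinement to finite data. Finally, every suboptimal critical point on the chain has an unused state dimension. It is therefore a strict saddle, and almost no trajectory stops near it. ∎

### 3.3 Overcoming Clean-Label Poisoning

Consider an attacker who knows the teacher, the training set and all hyperparameters, and who appends sequences labeled by the teacher. The initialization is drawn afterwards. The learner does not know which examples were appended. It may *reweight* the examples by choosing
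$$w\in\operatorname*{argmin}_{w\ge0}\ \Delta(\Sigma).\tag{2}$$
Since $\Sigma$ is linear in $w$, this is a linear program. It uses no labels and no information about the teacher.

**Theorem 2.** *Take a teacher and $\eta$ as in Theorem 1, and let $\delta\in(0,1)$. Draw $n$ sequences independently from a distribution on $\mathbb R^\kappa$ with $\mathbb E[\mathbf x\mathbf x^\top]$ equal to the identity and $\mathbb E[x_j^4]\le\nu$ for all $j$. Suppose that*
$$n\ge144\,\nu/(\eta\delta)^2,\qquad\kappa^3\ge2/\eta .$$
*With probability at least $1-\delta$, the conclusions of Theorem 1 hold for all of the following training sets simultaneously:*

1. *the drawn set, with uniform weights;*
2. *the drawn set with up to $\eta n/(6M^2+6)$ appended examples whose entries lie in $[-M,M]$, with uniform weights;*
3. *the drawn set with any finite number of arbitrary appended examples, with weights given by (2).*

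*Proof sketch (proof in Appendix D).* Cleanly labeled examples affect the loss only through $\Sigma$. In each case $\Delta(\Sigma)\le\eta$. ∎

The scale $\alpha$ in Theorem 1(a) is the same for all these training sets, so the learner can fix it before the attack.

## 4 Limitations

First, our student is unstructured. We make no claim about training under a diagonal constraint, so our results are consistent with the attack of Slutzky et al. (2025). Second, the teacher must be strictly stable and lie outside a null set, labels are noiseless, and inputs and outputs are scalar. Third, $\eta$ and the initialization scales come from compactness arguments. We give no explicit bounds on them or on the training time. In particular, we do not reach the threshold $\kappa>2d^*$ that Cohen-Karlik et al. (2023) obtain under their assumptions. Fourth, the scale $\alpha'$ in Theorem 1(b) may depend on the training set. Uniformity over attacks is proved for training that stops at a prescribed loss. Finally, we analyze gradient flow only, and report no experiments.

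## 5 Conclusion

For unstructured SSMs trained on nearly white data, we have identified a complete mechanism for generalization. Each escape from a saddle adds at most one state dimension, the teacher bounds the number of escapes, and the flow keeps away from instability by itself. The student thus stays near a class of models in which finitely many short sequences determine the teacher. The mechanism depends on the data through one convex condition, which the learner can enforce under unlimited clean-label poisoning. Natural next questions are to make the constants explicit, and to determine which structural constraints preserve the mechanism.

## Appendix A: Related Work

The closest works are Cohen-Karlik et al. (2023) and Slutzky et al. (2025), discussed in Section 1. Emami et al. (2021) treat the kernel regime, and Cohen-Karlik et al. (2022) treat memoryless teachers. Katzhendler et al. (2026) derive a margin characterization for classification, assuming convergence of the loss and of the parameter direction. Bordelon et al. (2025), Ger and Barak (2026) and Vastola and Rajan (2026) develop reduced descriptions of learning dynamics in recurrent networks. Hardt et al. (2018) prove that projected stochastic gradient descent learns linear systems in companion form, with an error that vanishes as the amount of data grows. Our question is which interpolant an unconstrained flow selects on a fixed training set.

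Greedy low rank learning and saddle-to-saddle dynamics were developed for matrix factorization (Li et al., 2021; Jacot et al., 2021). Theorem 1 is a recurrent counterpart of recovery theorems for matrix sensing (Li et al., 2018; Stöger and Soltanolkotabi, 2021). Clean-label attacks go back to Shafahi et al. (2018), and Blum et al. (2021) study learnability under them. The idea of reweighting against an adversary who adds correct measurements is taken from semi-random recovery (Cheng and Ge, 2018; Kelner et al., 2023).

Several ingredients of our proofs are classical. Lemma 3 is the interpolation condition of Meier and Luenberger (1967). The degree count in Lemma 4 is familiar from output error identification (Söderström and Stoica, 1982), and generic properties of critical points are a theme of rational approximation (Baratchart et al., 1992). Our notion of balancedness is the Euclidean norm balancing of Helmke and Moore (1994). The last step of Appendix B follows Levinson's method (Coddington and Levinson, 1955), and descent paths are the broken trajectories of Morse theory.

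## Appendix B: Proof of Proposition 1 (Dynamical Characterization)

Put $r_k:=\partial F/\partial h_k$, $R(z):=\sum_kr_kz^k$, $G:=\sum_{i,j\ge0}r_{i+j+1}A^jBCA^i$ and $g:=\|\nabla\ell\|$. Differentiation gives
$$\nabla_A\ell=G^\top,\qquad\nabla_B\ell=(CR(A))^\top,\qquad\nabla_C\ell=(R(A)B)^\top.\tag{3}$$

**A linear equation.** Let $R_1(z):=(R(z)-r_0)/z$ and $G_1:=\sum_{i,j\ge0}r_{i+j+2}A^jBCA^i$. Then
$$G=R_1(A)BC+G_1A=BCR_1(A)+AG_1.\tag{4}$$
Fix $v\in\mathbb R^d$ and set $\psi_1:=(B^\top v,A^\top v)$ and $\psi_2:=(Cv,Av)$. By (3) and (4),
$$\dot\psi_1=-M\psi_2,\qquad\dot\psi_2=-M^\top\psi_1,\qquad M:=\begin{pmatrix}r_0&CR_1(A)\\R_1(A)B&G_1\end{pmatrix}.\tag{5}$$

**The matrix $M$ nearly has rank one.** For $\theta$ near $\bar\theta$, let $\Pi_0$ be the spectral projector of $A$ for the eigenvalues near zero. It vanishes if $\bar A$ is invertible. Let $A^\sharp$ be the inverse of $A$ on the range of $I-\Pi_0$, extended by zero on the range of $\Pi_0$. Both matrices depend smoothly on $\theta$.

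Since $R(0)\ne0$, the matrix $R(A)$ has a bounded inverse on the range of $\Pi_0$. Hence $\Pi_0B$ and $C\Pi_0$ are $O(g)$. Multiply $AR_1(A)B=R(A)B-r_0B$, its analogue for $C$, and the second identity in (4) by $A^\sharp$. This gives
$$M=r_0\begin{pmatrix}1\\-A^\sharp B\end{pmatrix}\begin{pmatrix}1&-CA^\sharp\end{pmatrix}+O(g).$$
So $\psi=(\psi_1,\psi_2)$ satisfies
$$\dot\psi=\sigma(n_+n_+^\top-n_-n_-^\top)\psi+O(g\|\psi\|),$$
where $\sigma>0$ and the orthonormal vectors $n_\pm$ depend smoothly on $\theta$. In particular $\dot n_\pm=O(g)$.

**Conclusion.** Put $\xi:=n_+^\top\psi$ and $\zeta:=\psi-\xi n_+$. Then $\dot\xi=\sigma\xi+O(g\|\psi\|)$ and $\frac d{dt}\|\zeta\|\le O(g\|\psi\|)$. By Fact 1 in Appendix E, $\int_{-\infty}^{t_0}g\,dt\to0$ as $t_0\to-\infty$.

Suppose that $v\perp V$, so that $\psi(-\infty)=0$, and that $\xi(t_0)=0$. Integrating $\zeta$ forward from $-\infty$ and $\xi$ backward from $t_0$ yields
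$$\sup_{t\le t_0}\|\psi\|\le O\Big(\int_{-\infty}^{t_0}g\,dt\Big)\sup_{t\le t_0}\|\psi\| .$$
For a sufficiently negative $t_0$, independent of $v$, this forces $\psi=0$ up to time $t_0$. By (5), $\psi$ then vanishes at all times. The condition $\xi(t_0)=0$ is one linear condition on $v\in V^\perp$. Take $V'$ to be the orthogonal complement of its solution space. ∎

## Appendix C: Proof of Theorem 1 (Generalization)

Appendix C.1 collects basic facts. Appendix C.2 describes the critical points of the population loss, and Appendix C.3 proves gradient inequalities that are uniform in the data. Appendix C.4 shows that the population flow stays away from instability. Appendix C.5 transfers this to finite data, and Appendix C.6 completes the proof.

### C.1 Setting and Additional Notation

Throughout, $\Sigma$ is either $I$ or a finite positive semidefinite matrix with $\Delta(\Sigma)\le1$. The loss $\ell_I$ is defined on $\Theta_d^{\mathrm s}$, where it is a rational function of $\theta$. We use $R$, $G$ and $g$ from Appendix B with $r=\Sigma e$, and (3) remains valid. The letter $c$ denotes positive constants that may change from line to line.

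The transfer function of a stable response is $\sum_kh_kz^{-k-1}=p(z)/q(z)$, where $p,q$ are coprime, $q$ is monic and $\deg p<\deg q$. The *order* of $h$ is $\deg q$, and its *poles* are the roots of $q$. The coefficients of $(p,q)$ are coordinates on the responses of a given order.

**Lemma 1.** *(i) On a compact $K\subset\Theta^{\mathrm s}_d$, the difference $\ell_\Sigma-\ell_{\Sigma'}$ is $O(\|\Sigma-\Sigma'\|_\omega)$ in $C^2$. The same bound holds for the difference of the corresponding functions $R$ on compact subsets of the open unit disk.*

*(ii) Fix $D\in\mathbb N$ and $\rho<\rho'<1$. If $f,f'$ have order at most $D$ and poles of modulus at most $\rho$, then*
$$|f_k|\le c\,\rho'^{\,k}\|f\|,\qquad|\langle f,(\Sigma-I)f'\rangle|\le c\,\Delta(\Sigma)\|f\|\|f'\|.$$

*Proof.* Powers of the matrices in a compact set of stable matrices decay at a uniform geometric rate. So $h_k(\theta)$ and its derivatives are $O(\omega_k)$ on $K$, which gives (i). For (ii), apply the same fact to the companion matrices that generate $f$ from $(f_0,\dots,f_{D-1})$. ∎

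Call $\theta$ *balanced* if $\mu(\theta):=AA^\top-A^\top A+BB^\top-C^\top C$ vanishes. Telescoping gives
$$AG-GA=R(A)BC-BCR(A).\tag{6}$$
Together with (3), this shows that $\mu$ is conserved by gradient flow. Our initializations need not be balanced, but the origin is.

Suppose that $\theta$ is balanced and that $A=\begin{pmatrix}A_1&X\\0&A_2\end{pmatrix}$ in some real or complex orthonormal basis. Partition $B$ and $C$ accordingly. The traces of the diagonal blocks of $\mu$ give
$$\|X\|^2+\|B_1\|^2=\|C_1\|^2,\qquad\|X\|^2+\|C_2\|^2=\|B_2\|^2.\tag{7}$$

**Lemma 2.** *A balanced SSM is the orthogonal direct sum of a minimal realization of its response and an SSM $(A',0,0)$ with $A'$ normal. A set of balanced SSMs in $\Theta_d$ is bounded if their eigenvalues and their entries $h_0,\dots,h_{d-1}$ are bounded.*

*Proof.* Apply (7) to the reachable subspace, for which $B_2=0$. It splits off a summand with zero input and output matrices. Then apply (7) to the unobservable subspace of the remainder, for which $C_1=0$. What remains is minimal. Each summand is balanced, so $A'$ is normal.

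If the second claim failed, normalizing an unbounded sequence would give a balanced limit of norm one with $A$ nilpotent and $h=0$. By the first claim, $B$ and $C$ vanish and $A$ is normal. Hence $A=0$, a contradiction. ∎

### C.2 Characterization of Critical Points

**Lemma 3.** *A stable response of order $m$ is critical for $\ell_\Sigma$ among responses of order $m$ if and only if $q^2$ divides $R$. This holds for the response of every stable critical point of $\ell_\Sigma$ in $\Theta_d$.*

*Proof.* The tangent space at $p/q$ is $\{u/q^2:\deg u<2m\}$. The derivative of the loss in the direction $u/q^2$ is the sum of the residues of $Ru/q^2$ at the roots of $q$. This proves the first claim.

Let $H_i:=C(z-A)^{-1}A^iB$. The directions $\delta B=A^iB$ and $\delta A=A^iBCA^j$ change the transfer function by $H_i$ and $H_iH_j$. The $H_i$ span $\{u/q:\deg u<m\}$, so these changes span the tangent space. ∎

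Call a stable response $h\ne h^*$ *stationary* if $q^2$ divides $R$ when $\Sigma=I$. The zero response is stationary, with $q=1$. Call a response *regular for $\Sigma$ on a set* $\mathcal D\subset\mathbb C$ if:

- it is a non-degenerate critical point of $\ell_\Sigma$ among responses of its order;
- its poles are simple, and are zeros of $R$ of multiplicity exactly two;
- all other zeros of $R$ in $\mathcal D$ are simple, and $R(0)\ne0$.

**Lemma 4.** *For almost every stable teacher, the number $N$ of stationary responses is at most $9^{d^*}$. Each is regular for $I$ on the closed unit disk, and its function $R$ has no zero on the unit circle.*

*Proof.* The map from $\theta^*$ to the coefficients of $(p^*,q^*)$ is polynomial, and is a submersion almost everywhere. The same holds for diagonal teachers. It thus suffices to treat almost every $(p^*,q^*)\in\mathbb R^{2d^*}$, and we may assume $q^*(0)\ne0$.

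For a response of order $m$, let $P(z):=z^{m-1}p(1/z)$ and $Q(z):=z^mq(1/z)$. Define $P^*,Q^*$ likewise. Then $R=(PQ^*-P^*Q)/(QQ^*)$, and $QQ^*$ has no zero in the closed unit disk. Stationarity means that
$$PQ^*-P^*Q=q^2s\tag{8}$$
for a polynomial $s\ne0$. Comparing degrees gives $\deg s<d^*-m$, so $m<d^*$. Fix such an $m$.

Suppose that $\gcd(Q,Q^*)$ has degree $j\ge1$. This divisor must divide $s$. There are $m+d^*-j$ parameters for $(q,q^*)$, then $d^*-m-j$ for $s$, and then at most $j$ for the solutions $(P,P^*)$ of the linear equation (8). The total is at most $2d^*-j$, so this case concerns a null set of teachers.

When $Q,Q^*$ are coprime, $(P,P^*)\mapsto PQ^*-P^*Q$ is a bijection onto the polynomials of degree less than $m+d^*$. The solutions of (8) then form a manifold of dimension $2d^*$, with coordinates $(q,q^*,s)$, and the teacher is a smooth function on it. Outside a proper algebraic subset, $qs$ has simple non-zero roots and $s$ is coprime to its reversal. The last condition excludes roots of $s$ on the unit circle. The exceptional subset maps to a null set of teachers. Since $R=q^2s/(QQ^*)$, this proves the claims about poles and zeros.

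By Sard's theorem, for almost every teacher all these solutions $(p,q,s)$ of (8) are non-singular. The system consists of $m+d^*$ equations of degree at most three, in as many unknowns. Bézout's theorem gives $N\le\sum_{m<d^*}3^{m+d^*}\le9^{d^*}$.

Finally, let $F(p,q)$ be the remainder of $PQ^*-P^*Q$ modulo $q^2$. Eliminating $s$ shows that non-singularity of (8) is equivalent to invertibility of $DF$. By the residue formula in Lemma 3, the gradient of $\ell_I$ in $(p,q)$ is a smooth invertible matrix times $F$. So its Hessian is invertible. ∎

From now on, the teacher is fixed as in Lemma 4.

### C.3 Uniform Gradient Inequalities

**Lemma 5.** *Let $\bar\theta\in\Theta^{\mathrm s}_d$ be a critical point of $\ell_{\bar\Sigma}$ whose response $\bar h$ is regular for $\bar\Sigma$ on the spectrum of $\bar A$. For $\Sigma$ near $\bar\Sigma$ in $\|\cdot\|_\omega$, let $\hat h$ be the unique critical response of $\ell_\Sigma$ near $\bar h$ with the same order, and let $\lambda$ be its loss. Uniformly for $(\theta,\Sigma)$ near $(\bar\theta,\bar\Sigma)$,*
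$$\|h(\theta)-\hat h\|=O(g),\qquad|\ell_\Sigma(\theta)-\lambda|=O(g^{3/2}).$$

*Proof.* The response $\hat h$ exists by non-degeneracy and Lemma 1. Let $\hat r,\hat R$ correspond to $(\hat h,\Sigma)$, and let $\bar R$ correspond to $(\bar h,\bar\Sigma)$. Put $\varepsilon:=g+\|h-\hat h\|$, which is small. By Lemma 1, $R-\hat R=O(\varepsilon)$ near the spectrum of $\bar A$.

For each eigenvalue $a$ of $\bar A$, let $\Pi_a$ be the spectral projector of $A$ for the eigenvalues near $a$. Put $B_a:=\Pi_aB$ and $C_a:=C\Pi_a$, so that $h_k=\sum_aC_aA^kB_a$. The block $\Pi_aG\Pi_a$ is obtained by applying the divided difference $R[x,y]=(R(x)-R(y))/(x-y)$ to $B_aC_a$, where $x$ and $y$ act as left and right multiplication by $A$. There are three cases.

*Case 1: $\bar R(a)\ne0$.* By (3), $B_a$ and $C_a$ are $O(g)$. This cluster contributes $O(g^2)$ to $h$ and to $C\hat R(A)B$.

*Case 2: $a$ is a simple zero of $\bar R$.* The divided difference does not vanish near $(a,a)$, so $\|B_a\|\|C_a\|=O(g)$. The contribution to $h$ is $O(g)$. By (3),
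$$|C_aR(A)B_a|\le cg\min(\|B_a\|,\|C_a\|)=O(g^{3/2}).$$
So the contribution to $C\hat R(A)B$ is $O(g^{3/2}+g\varepsilon)$.

*Case 3: $a$ is a pole of $\bar h$.* Let $\hat a$ be the nearby pole of $\hat h$. By Lemma 3, $\hat R(z)=(z-\hat a)^2\varphi(z)$, where $\varphi$ and $1/\varphi$ are uniformly bounded near $a$. Put $Z:=(A-\hat a)\Pi_a$ and $w_a:=C_aB_a$. The number $w_a$ is near the non-zero residue of $\bar h$ at $a$.

By (3), $Z^2B_a$ and $C_aZ^2$ are $O(\varepsilon)$. Also $C_aR'(A)B_a=\operatorname{tr}(\Pi_aG)=O(g)$, and replacing $R$ by $\hat R$ gives $C_aZB_a=O(\varepsilon)$. Hence $C_aZf(A)B_a=O(\varepsilon)$ for every bounded analytic $f$ near $a$. Therefore
$$O(g)=\Pi_aGB_a=w_a\hat R[A,\hat a]B_a+O(\varepsilon)=w_a\varphi(A)ZB_a+O(\varepsilon).$$
So $ZB_a=O(\varepsilon)$, and symmetrically $C_aZ=O(\varepsilon)$. Put $a':=\hat a+C_aZB_a/w_a$. Taylor expansion at $\hat a$ gives
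$$C_af(A)B_a=w_af(a')+O(\varepsilon^2\sup|f|),\tag{9}$$
where the supremum is over a fixed small disk around $a$. The contribution to $C\hat R(A)B$ is $C_aZ\varphi(A)ZB_a=O(\varepsilon^2)$.

Now define $h'_k:=\sum w_a(a')^k$, summing over the poles of $\bar h$. This is a real response of the same order as $\bar h$, and it is near $\bar h$. The three cases give $\|h-h'\|=O(g+\varepsilon^2)$. By (9), $R(a')$ and $R'(a')$ are $O(g+\varepsilon^2)$. By Lemma 1, this remains true if $R$ is computed at $h'$ instead of $h$. Up to the factors $w_a$, these values are the partial derivatives of the loss at $h'$ with respect to its residues and poles. Non-degeneracy gives $\|h'-\hat h\|=O(g+\varepsilon^2)$. Thus $\varepsilon=O(g+\varepsilon^2)$, and so $\varepsilon=O(g)$.

Finally, $\langle\hat r,\hat h\rangle=0$ because $\hat R$ vanishes at the poles of $\hat h$. Therefore
$$\ell_\Sigma(\theta)-\lambda=C\hat R(A)B+\tfrac12\langle h-\hat h,\Sigma(h-\hat h)\rangle=O(g^{3/2}).\qquad∎$$

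**Lemma 6.** *For each compact $K\subset\Theta_d^{\mathrm s}$ there are $\gamma\in(0,1)$ and $c,\varepsilon>0$ such that $\ell_\Sigma^{1-\gamma}\le cg$ whenever $\theta\in K$, $\|e\|\le\varepsilon$ and $\Delta(\Sigma)\le\varepsilon$.*

*Proof.* Enlarge $K$ to be semialgebraic. For $e\ne0$ define the semialgebraic function
$$\Gamma(\theta):=\inf\{\|v\|:\|Dh(\theta)v-e\|\le\tfrac12\|e\|\}\in[0,\infty].$$
We claim that $\Gamma\to0$ as $\|e\|\to0$ within $K$. Otherwise Fact 2 gives an analytic arc $\theta(s)$ with $e(\theta(0))=0$, such that $e\ne0$ and $\Gamma\ge c$ for $s>0$. Write $e(\theta(s))=s^j(f+O(s))$ with $0\ne f\in\ell^2$. The vector $v=s\theta'(s)/j$ is admissible for small $s$ and tends to zero, a contradiction.

By Fact 2 again, $\Gamma\le c\|e\|^{2\gamma}$ for small $\|e\|$ and some $\gamma\in(0,1)$. The sequences $e$ and $Dh(\theta)v$ have order at most $2d+d^*$, with poles in a fixed compact subset of the disk. For small $\Delta(\Sigma)$ and admissible $v$, Lemma 1 gives $\ell_\Sigma\le\|e\|^2$ and
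$$g\|v\|\ge\langle\Sigma e,Dh(\theta)v\rangle\ge\tfrac14\|e\|^2 .$$
The claim follows. ∎

### C.4 The Population Flow Stays Away From Instability

**Proposition 2.** *A gradient flow trajectory of $\ell_I$ that starts at a balanced stable point remains in a compact subset of $\Theta^{\mathrm s}_d$.*

*Proof.* Let $[0,T)$ be the maximal interval of existence in $\Theta_d^{\mathrm s}$. The loss decreases, so $\|h\|$ is bounded, and the trajectory is bounded by Lemma 2. Fact 1 gives $\int_0^Tg\,dt<\infty$. Hence $\theta(t)$ converges to a balanced $\bar\theta$ as $t\to T$. Suppose for contradiction that $\bar A$ has $k\ge1$ eigenvalues on the unit circle, counted with multiplicity. All estimates below are for $t$ near $T$.

**Step 1: The barrier.** Let $\Pi$ be the spectral projector of $A$ for these $k$ eigenvalues. In a moving orthonormal basis adapted to its range,
$$A=\begin{pmatrix}A_1&X\\0&A_2\end{pmatrix},\qquad\Pi=\begin{pmatrix}I&Y\\0&0\end{pmatrix},\qquad A_1Y-YA_2=X .$$
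The powers of $A_2$ decay at a uniform geometric rate. Let $a_1,\dots,a_k$ be the eigenvalues of $A_1$, and define
$$\beta:=\|C_1\|,\qquad\delta:=\sum_i(1-|a_i|^2),\qquad\Omega:=k-\|A_1\|^2+k\beta^2 .$$
We have $0<\delta\to0$. By Fatou's lemma $h(\bar\theta)\in\ell^2$, so the minimal summand of $\bar\theta$ is stable. Lemma 2 then gives $\beta\to0$.

By (7), the quantities $X$, $B_1$, $Y$ and $b:=B_1+YB_2$ are $O(\beta)$. Apply (7) also to the initial segments of a complex Schur basis of $A_1$. It shows that the off-diagonal part of each row of the Schur form has norm at most $\beta$. Consequently
$$\delta+\beta^2\le\Omega\le\delta+k\beta^2,\qquad A_1^\top-A_1^{-1}=O(\beta+\delta).\tag{10}$$
Thus $0<\Omega\to0$, and the operator norms of $A_1^{\pm1}$ tend to one. We will reach a contradiction by bounding $\dot\Omega/\Omega$ from below by an integrable function.

**Step 2: The response of the outer modes.** Let $f_j:=CA^j\Pi B=C_1A_1^jb$, and write $e=f+e^\circ$. By Lemma 1, $|e^\circ_j|\le c\rho^j\|e^\circ\|$ for a fixed $\rho<1$. Both $\|e^\circ\|$ and $\|f\|$ are bounded.

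Consider the Blaschke product with zeros $a_1,\dots,a_k$. It vanishes at $A_1$, so its Taylor coefficient sequence is orthogonal to every scalar sequence of the form $f'_j=xA_1^jy$. That coefficient sequence has norm one and first entry $\pm\det A_1$. Bessel's inequality gives $(f_0')^2\le(1-(\det A_1)^2)\|f'\|^2$. Applying this to the shifts of $f'$,
$$(f'_j)^2\le\delta\|f'\|^2\qquad\text{for all }j\ge0.\tag{11}$$
In particular, the first $\lfloor1/(2\delta)\rfloor$ entries of $f$ carry at most half of $\|f\|^2$. Hence
$$D:=\sum_jjf_j^2\ge\|f\|^2/(8\delta).\tag{12}$$

For any sequence $x_j=A^jx_0$, balancedness gives $\|A^\top x_j\|^2+|B^\top x_j|^2=\|x_{j+1}\|^2+|Cx_j|^2$. Expanding the square below and summing, we obtain
$$\sum_j\Big(\|A^\top x_{j+1}-x_j\|^2+|B^\top x_j|^2\Big)=\sum_j|Cx_j|^2+\|x_0\|^2-\|A^\top x_0\|^2.\tag{13}$$
Take $x_0=\Pi B$. The second block of $A^\top x_{j+1}-x_j$ is $X^\top A_1^{j+1}b$. So the sequence $(X^\top A_1^jb)_j$ has norm $O(\|f\|+\beta)$.

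Next apply (13) to the balanced SSM $(A^\top,C^\top,B^\top)$ with $x_0=\Pi^\top C^\top$. Now $x_j=(\xi_j,Y^\top\xi_j)$, where $\xi_j:=(A_1^\top)^jC_1^\top$. By (10), the right side of (13) is at most $J^2:=\|f\|^2+c(\beta+\delta)\beta^2$. The second block of $Ax_{j+1}-x_j$ is $A_2Y^\top\xi_{j+1}-Y^\top\xi_j$. Since $A_2$ is uniformly stable, the sequence $(Y^\top\xi_j)_j$ has norm $O(J)$. Since $Cx_j=C_1\xi_j+C_2Y^\top\xi_j$, so does $(C_1\xi_j)_j$. The latter sequence starts with $\beta^2$, so (11) gives
$$\beta^4\le c\,\delta\big(\|f\|^2+(\beta+\delta)\beta^2\big).\tag{14}$$
We have also shown that
$$(C_1A_1^jb)_j,\quad(X^\top A_1^jb)_j,\quad(C_1A_1^jY)_j\quad\text{have norm }O(\|f\|+\beta).\tag{15}$$

**Step 3: The derivative of the barrier.** Choose the moving basis so that it contributes $SA-AS$ to $\dot A$ and $-CS$ to $\dot C$, where $S=\begin{pmatrix}0&-W^\top\\W&0\end{pmatrix}$. Keeping the lower left block of $A$ at zero requires $WA_1-A_2W=G_{12}^\top$. Thus
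$$W^\top=\sum_{j\ge0}(A_1^\top)^{-j-1}G_{12}(A_2^\top)^j=O(g).\tag{16}$$
We get $\dot A_1=-G_{11}^\top-XW$ and $\dot C_1=-(R(A)B)_1^\top-C_2W$. Moreover,
$$\operatorname{tr}(A_1G_{11}+A_1YG_{21})=\operatorname{tr}(A\Pi G)=\sum_jje_jf_j=D+\chi,\qquad\chi:=\sum_jje^\circ_jf_j .$$
Therefore $\frac12\dot\Omega=D+\chi+E$, where
$$E:=-\operatorname{tr}(A_1YG_{21})+\operatorname{tr}(X^\top A_1W^\top)-kC_1(R(A)B)_1-kC_1W^\top C_2^\top .$$
We claim that
$$E=O(\beta g)\qquad\text{and}\qquad E=O(\|f\|^2+\beta^2+\Omega g).\tag{17}$$
The first bound is immediate. For the second, put $u:=R(A_1)b$ and $v:=C_1R(A_1)$. Both are $O(g)$, and $(R(A)B)_1=u+O(\beta g)$. The off-diagonal blocks of (6) read
$$A_1G_{12}-G_{12}A_2=uC_2+O(\beta g),\qquad G_{21}A_1-A_2G_{21}=B_2v+O(\beta g).$$
Solve these equations by series, and use (10) in (16). This gives
$$G_{21}=\sum_{i\ge0}A_2^iB_2vA_1^{-i-1}+O(\beta g),$$
$$W^\top=\sum_{i,j\ge0}A_1^{j-i}uC_2A_2^i(A_2^\top)^j+O((\beta+\delta)g).$$
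Up to an error $O(\Omega g)$, the quantity $E$ is thus a linear combination of the entries of
$$C_1A_1^lu,\qquad X^\top A_1^lu,\qquad vA_1^lY\qquad(l\in\mathbb Z),$$
with coefficients that decay geometrically in $|l|$. Each of these is the pairing of $e=f+e^\circ$ with a shift by $l$ of a sequence in (15), extended to negative indices by the same formula. For any fixed $\varepsilon>0$, the entries of those sequences at index $j\in\mathbb Z$ are $O((1+\varepsilon)^{|j|}\beta^2)$. Use Cauchy–Schwarz for $f$ and geometric decay for $e^\circ$. Each pairing is then $O((1+\varepsilon)^{|l|}(\|f\|^2+\beta^2))$. Summing over $l$ with $\varepsilon$ small proves (17).

**Step 4: Two regimes.** Fix a large constant $\Lambda$.

At times when $\beta\ge\Lambda\delta$, inequality (14) gives $\|f\|^2\ge c\beta^4/\delta$, with $c$ independent of $\Lambda$. By (12), $D$ is at least $\|f\|^2/(8\delta)$ and at least $c\Lambda^2\beta^2$. Since $\chi=O(\beta^2)$, the term $D$ absorbs $\chi$ and the terms $\|f\|^2+\beta^2$ in (17). Hence $\dot\Omega\ge-cg\Omega$.

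At times when $\beta<\Lambda\delta$, we have $E=O(\Omega g)$. By (11), both $\chi$ and $\langle e^\circ,f\rangle$ are $O(\sqrt\delta\|f\|\|e^\circ\|)$. The second bound gives $\|e^\circ\|^2\le4\ell_I$. The first, with (12), then gives $|\chi|\le D+c\delta^2\ell_I$.

In both regimes, $\dot\Omega\ge-c(g+\ell_I)\Omega$. This is the desired contradiction if $T<\infty$. It is also a contradiction if $\ell_I\to0$, because Fact 1 then gives $\ell_I\le cg$.

**Step 5: The remaining case.** Suppose that $T=\infty$ and that $\ell_I$ has a positive limit. Choose times tending to infinity along which $g\to0$. Along them, $\langle e,f\rangle=C_1u\to0$ and $\langle e^\circ,f\rangle\to0$, so $\|f\|\to0$. Since $e^\circ\to h(\bar\theta)-h^*$, it follows that $h(\bar\theta)\ne h^*$.

By (11), $R$ converges locally uniformly in the disk to the function $\bar R$ of $h(\bar\theta)$. Multiply $R(A)B$, $CR(A)$ and $G$ by $I-\Pi$ and pass to the limit along the chosen times. This shows that the stable summand of $\bar\theta$ is a critical point of $\ell_I$. By Lemmas 3 and 4, $\bar R$ has no zero on the unit circle.

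Let $R^\circ(z):=\sum_je_j^\circ z^j$. It converges to $\bar R$ on a neighborhood of the closed disk. So $z(R^\circ)'(z)/R^\circ(z)$ is analytic and uniformly bounded near the circle. By Hermite's interpolation formula, its value at $A_1$ is $\Phi(A_1)$ for a polynomial $\Phi$ of degree less than $k$ with bounded coefficients. Hence
$$\chi=C_1\Phi(A_1)R^\circ(A_1)b=C_1\Phi(A_1)u-\sum_jf_j\,C_1\Phi(A_1)A_1^jb=O(\beta g+\|f\|^2).$$
With (12), this gives $\dot\Omega\ge-cg\Omega$ in the second regime as well. Since $g$ is integrable, $\Omega$ cannot tend to zero. ∎

### C.5 Confinement Under Finite Data

A *descent path* of a loss $\ell$ is a continuous curve $\pi:[s_1,s_0]\to\Theta_d$ such that $\ell(\pi(s))=s$ and, for all but finitely many $s$, the gradient is non-zero and $\pi'=\nabla\ell/\|\nabla\ell\|^2$. It starts at $\pi(s_0)$. It consists of finitely many gradient flow trajectories joined at critical points, so $\mu$ is constant along it. A gradient flow trajectory, parameterized by its loss and including its limit if there is one, is a descent path.

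**Lemma 7.** *Let $\|\Sigma_n-\Sigma\|_\omega\to0$, and let $\pi_n$ be descent paths of $\ell_{\Sigma_n}$ in a compact subset of $\Theta_d^{\mathrm s}$. Suppose that they are covered by a fixed finite family of sets. On each set, suppose that either $g\ge c$ or $|\ell_{\Sigma_n}-\lambda_n|^{1-\gamma}\le cg$ for some numbers $\lambda_n$, with $c,\gamma>0$ independent of $n$. Then the lengths of the $\pi_n$ are bounded, and a subsequence converges uniformly, endpoints included, to a descent path of $\ell_\Sigma$.*

*Proof.* The speed $\|\pi_n'(s)\|=1/g$ is at most a constant plus finitely many terms $c|s-\lambda_n|^{\gamma-1}$. So the lengths are bounded and the paths are uniformly Hölder continuous. Extend them by constants and apply the Arzelà–Ascoli theorem. By Fact 2, $\ell_\Sigma$ has finitely many critical values. Away from them, the differential equation passes to the limit. ∎

The same speed bound shows that a trajectory that stays in such a cover forever has finite length, and hence converges.

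Every compact $K\subset\Theta_N^{\mathrm s}$ has such a cover, valid for all $\Sigma$ with small $\Delta(\Sigma)$. Use Lemma 1 near non-critical points of $\ell_I$, Lemma 6 near its zeros, and Lemmas 4 and 5 near its other critical points.

**Proposition 3.** *There are $\eta>0$ and a compact $K\subset\Theta^{\mathrm s}_N$ such that the following hold for every finite $\Sigma$ with $\Delta(\Sigma)\le\eta$.*

1. *Every descent path of $\ell_\Sigma$ in $\Theta_N$ that starts at the origin lies in $K$.*
2. *The loss $\ell_\Sigma$ has at most $N$ positive critical values on $K$. The corresponding responses are regular for $\Sigma$ on a closed disk centered at zero that contains the spectra of all elements of $K$.*
3. *On $K$ we have $\mathrm{Gen}\le c_1\sqrt{\ell_\Sigma}$, where $c_1$ depends only on the teacher.*

*Proof.* Exhaust $\Theta_N^{\mathrm s}$ by compact sets with $0\in\operatorname{int}K_1$ and $K_j\subset\operatorname{int}K_{j+1}$. If item 1 fails for every $\eta$ and $K$, there are $\Sigma_n$ with $\Delta(\Sigma_n)\to0$ and descent paths $\pi_n$ from the origin that leave $K_n$.

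For fixed $j$, stop $\pi_n$ when it first meets $\partial K_j$. By Lemma 7 and a diagonal argument, along a subsequence the stopped paths converge for every $j$. The limits are descent paths of $\ell_I$ from the origin. Each extends the previous one, and the $j$th ends on $\partial K_j$. Their union is balanced and lies in no compact subset of $\Theta_N^{\mathrm s}$. Since $\ell_I$ has finitely many critical values, a final portion of this union lies on a single forward trajectory. This contradicts Proposition 2.

Now fix $K$ and decrease $\eta$. In the cover of $K$ described above, a critical point with positive loss must lie in a neighborhood given by Lemma 5. Its response is then the perturbation $\hat h$ of one of the $N$ stationary responses. Such a perturbation is regular on the stated disk by Lemmas 1, 3 and 4 and Hurwitz's theorem. This proves item 2. Item 3 follows from Lemma 1(ii). ∎

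The constant $\eta$ depends on the teacher alone. For $d\ge N$, define the compact set
$$K^{(d)}:=\{(OAO^\top,OB,CO^\top):(A,B,C)\in K,\ O\in\mathbb R^{d\times N},\ O^\top O=I_N\}\subset\Theta^{\mathrm s}_d .$$
By (3), these embeddings preserve the loss and commute with its gradient. So items 2 and 3 also hold on $K^{(d)}$.

**Lemma 8.** *If $\Sigma$ is finite and $\Delta(\Sigma)\le\eta$, then every descent path of $\ell_\Sigma$ in $\Theta_d$ that starts at the origin lies in $K^{(d)}$. Each critical point with positive loss on such a path is supported on a subspace of dimension less than $N$.*

*Proof.* Let $\theta^0=0,\theta^1,\dots$ be the successive critical points on the path. Suppose inductively that the path up to $\theta^j$ is supported on a subspace of dimension at most $j$, where $j\le N$. By Proposition 3(1), this portion lies in $K^{(d)}$.

If $\theta^j$ has zero loss, the path ends there. Otherwise $\theta^0,\dots,\theta^j$ have distinct positive losses. Proposition 3(2) gives $j+1\le N$ and $R(0)\ne0$ at $\theta^j$. By Proposition 1, the next trajectory, if there is one, enlarges the subspace by at most one dimension. The path through that trajectory is then supported on at most $N$ dimensions, so it also lies in $K^{(d)}$. ∎

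### C.6 Convergence and Generalization

Fix $\kappa$ and $d\ge N$. The positive semidefinite $\kappa\times\kappa$ matrices with $\Delta(\Sigma)\le\eta$ form a compact set. For each of them, let $\mathcal Z_\Sigma$ be the null set of Fact 3.

**Lemma 9.** *Let $\tau>0$, and let $U\subset\Theta_d^{\mathrm s}$ be a compact neighborhood of $K^{(d)}$. There is $\alpha>0$ such that, for every such $\Sigma$ and every $\theta(0)\notin\mathcal Z_\Sigma$ of norm at most $\alpha$, gradient flow reaches $\{\ell_\Sigma\le\tau\}$ in finite time without leaving $U$.*

*Proof.* Suppose that the claim fails along $\Sigma_n\to\Sigma$ and $\theta_n(0)\to0$. By Proposition 3(2), every point of $K^{(d)}\cap\{\ell_\Sigma\ge\tau\}$ is either non-critical or satisfies the hypothesis of Lemma 5. So this compact set has a finite open cover as in Lemma 7. Choose a compact neighborhood $U'\subseteq U$ of $K^{(d)}$ so small that the cover contains $U'\cap\{\ell_{\Sigma_n}\ge\tau\}$ for all large $n$.

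Follow the $n$th trajectory until it meets $\partial U'$, or forever if it never does. Its loss stays above $\tau$ during this time. If it never meets $\partial U'$, it has finite length and converges to a critical point. By Lemma 7, a subsequence of these paths converges to a descent path of $\ell_\Sigma$ from the origin. By Lemma 8, this path lies in $K^{(d)}$, so its endpoint $\bar\theta$ is not on $\partial U'$. Hence for large $n$ the trajectories converge to critical points, and these points tend to $\bar\theta$.

It follows that $\bar\theta$ is critical with loss at least $\tau$. By Lemma 8, there is a unit vector $v$ orthogonal to a subspace supporting $\bar\theta$. By Proposition 3(2), $r_0\ne0$ at $\bar\theta$. The perturbation
$$(\bar A,\ \bar B+sv,\ \bar C-s\operatorname{sign}(r_0)v^\top)$$
changes only $h_0$, and changes the loss by $-|r_0|s^2+O(s^4)$. So the Hessian at $\bar\theta$ has a negative eigenvalue. By continuity, so does the Hessian of $\ell_{\Sigma_n}$ at the limit of the $n$th trajectory, for large $n$. This contradicts $\theta_n(0)\notin\mathcal Z_{\Sigma_n}$. ∎

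*Proof of Theorem 1(a).* Near $K^{(d)}$, both $\mathrm{Gen}$ and $\ell_\Sigma$ are Lipschitz, uniformly in $\Sigma$. Choose $U$ so that each $\theta\in U$ has a point $\theta'\in K^{(d)}$ with
$$|\ell_\Sigma(\theta)-\ell_\Sigma(\theta')|\le\tau,\qquad|\mathrm{Gen}(\theta)-\mathrm{Gen}(\theta')|\le\sqrt\tau .$$
Apply Lemma 9. At the first time at which $\ell_\Sigma\le\tau$, Proposition 3(3) gives $\mathrm{Gen}\le(\sqrt2c_1+1)\sqrt\tau$. Set $c_*:=\sqrt2c_1+1$. ∎

*Proof of Theorem 1(b).* Fix $\Sigma$, and compact neighborhoods $U_1\subset\operatorname{int}U_0$ of $K^{(d)}$ in $\Theta_d^{\mathrm s}$. By Fact 1, $\ell_\Sigma^{1-\gamma}\le cg$ on $U_0$ wherever $\ell_\Sigma$ is small. Apply the proof of part (a) with $U\subseteq U_1$ and a small $\tau$.

Once the loss is at most $\tau$, the remaining length of the trajectory within $U_0$ is at most $c\tau^\gamma$. For small $\tau$, the trajectory therefore never leaves $U_0$, and it converges to a critical point. The gradient inequality shows that this point has zero loss. Its generalization error is at most $c_*\sqrt\tau+c\tau^\gamma$, which is at most $\epsilon$ when $\tau$ is small. ∎

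## Appendix D: Proof of Theorem 2 (Overcoming Clean-Label Poisoning)

Let $\Sigma$ be the second moment matrix of the drawn set with uniform weights. For $j,k<\kappa$, the entry $\Sigma_{jk}$ has mean $I_{jk}$ and variance at most $\nu/n$. Since $(\sum_k\omega_k)^2<3$, these entries contribute at most $3\sqrt{\nu/n}$ to $\mathbb E\,\Delta(\Sigma)$. By Markov's inequality, they contribute at most $\eta/4$ to $\Delta(\Sigma)$ with probability at least $1-\delta$. The other entries contribute $\sum_{k\ge\kappa}\omega_k^2\le1/(3\kappa^3)\le\eta/4$. On this event $\Delta(\Sigma)\le\eta/2$, which proves item 1.

For item 2, let $\Sigma^\dagger$ be the second moment matrix of the $m$ appended examples with uniform weights. Then $\Delta(\Sigma^\dagger)\le3M^2+3$. By convexity of $\Delta$, the combined set has deviation at most $\eta/2+(3M^2+3)m/n\le\eta$.

For item 3, weights $1/n$ on the drawn examples and zero on the others are feasible in (2). So the minimizer has deviation at most $\eta/2$.

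In all cases the labels are the teacher's, so (1) holds and Theorem 1 applies. ∎

## Appendix E: Auxiliary Theorems

**Fact 1 (Łojasiewicz inequality; Kurdyka, 1998).** Let $f$ be a $C^1$ semialgebraic function on a bounded open semialgebraic set, and let $\lambda\in\mathbb R$. There are $c,\varepsilon>0$ and $\gamma\in(0,1)$ such that $|f-\lambda|^{1-\gamma}\le c\|\nabla f\|$ whenever $0<|f-\lambda|<\varepsilon$. The function need not extend to the boundary. The same inequality holds for a real analytic $f$ near any point at which $f=\lambda$. By integration, a piece of gradient trajectory along which the inequality holds has length $O(\sup|f-\lambda|^\gamma)$.

**Fact 2 (Bochnak et al., 1998).** If $x$ lies in the closure of a semialgebraic set, there is an analytic arc that starts at $x$ and otherwise lies in the set. A semialgebraic function of one variable that tends to zero as $s\downarrow0$ is $O(s^\gamma)$ for some $\gamma>0$. A smooth semialgebraic function has finitely many critical values.

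**Fact 3 (avoidance of strict saddles; see Bah et al., 2022).** Let $f$ be a smooth function on a Euclidean space whose gradient flow exists for all positive times. The initial points whose trajectories converge to a critical point at which the Hessian has a negative eigenvalue form a null set.

Fact 3 applies to $\ell_\Sigma$ for finite $\Sigma$, because $\|\theta(t)-\theta(0)\|^2\le t\,\ell_\Sigma(\theta(0))$ rules out blow-up in finite time.
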